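\documentclass[onecolumn]{article}

\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Optimal convergence rates of primal-dual evolutionary dynamics for constrained population games}}
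\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Primal-dual evolutionary dynamics steer a population of players to an equilibrium that respects convex constraints. Their equilibria set is known to be asymptotically stable, but the available results do not say how fast it is approached. In this paper, we determine the worst-case rate for every nondecreasing pairwise comparison protocol. For the Smith protocol and any Lipschitz contractive game, the primal-dual gap at time $t$ is at most $2m/t$, where $m$ is the total mass of the two populations. This bound does not depend on the number of strategies or constraints, on the payoffs, or on the initial state. For a general protocol, the time needed to reach a given gap is bounded by an explicit integral, which a two-strategy linear program attains up to absolute constants. For strongly contractive games with a unique multiplier, the distance to equilibrium is $O(1/t)$, and it decays exponentially from interior states exactly when strict complementarity holds. We also identify the threshold on the dual mass for feasible equilibria, and we give a variant of the dynamics that satisfies the constraints at all times and obeys the same worst-case bound.
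\end{abstract}

\section{Introduction}
Population games describe how a large number of anonymous players distribute themselves over a finite set of strategies \cite{sandholm2010}. A standard model for their behavior is pairwise comparison, in which players switch to better strategies at rates determined by the payoff difference. For instance, the author in \cite{smith1984} introduces such dynamics for traffic assignment, and the authors in \cite{hofbauer2009} prove that all impartial pairwise comparison dynamics converge in contractive (or stable) games. This result has since been extended to dynamic payoffs and to weighted-contractive games by passivity methods \cite{fox2013}, \cite{park2019}, \cite{arcak2021}.

To incorporate convex constraints, Martinez-Piazuelo, Quijano, and Ocampo-Martinez \cite{source} add a dual population whose state acts as a vector of prices. Their main result \cite[Theorem 3.3]{source} is the asymptotic stability of the equilibria set for concave potential games, and \cite[Corollary 3.1]{source} extends it to contractive games. They leave two problems open: the feasibility of the equilibria without a potential, and the satisfaction of the constraints along the whole trajectory. The same authors later design other payoff dynamics for equality constraints \cite{mqo2022a} and for generalized Nash equilibrium seeking in contractive games \cite{mqo2022b}. Constraints that hold at all times are treated in \cite{barreiro2018} and \cite{mqo2022c} for decoupled affine inequalities. They are also treated in \cite{allibhoy2023} and \cite{meng2026} by control barrier functions, which prescribe the velocity of the state instead of the payoffs of revising players.

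The results above on pairwise comparison dynamics are asymptotic. Rates are classical for some other dynamics. Namely, the authors in \cite{brown1950} obtain a rate $1/t$ for their excess payoff dynamics in symmetric zero-sum games, and the discontinuous best response dynamics reduce the gap exponentially \cite{hofbauer2009}. In contrast, we know of no rate for pairwise comparison dynamics in general contractive games, with or without constraints.

The main contribution of this paper is to replace the stability theorem of \cite{source} by an optimal quantitative one, for the same dynamics and under weaker assumptions. If the protocols are nondecreasing and $R$ is the primitive of their pointwise minimum, then the gap per unit mass is at most $\eps$ from time
\[
\frac{\eps}{R(\eps)}+\int_\eps^A\frac{ds}{R(s)}
\]
onwards, where $A$ bounds the payoff differences (Theorem \ref{thm:main}). For each common nondecreasing protocol, this is optimal up to absolute constants (Theorem \ref{thm:lower}). The Lyapunov function is the one of \cite{smith1984}, \cite{hofbauer2009}, \cite{source}, and the plan of closing a differential inequality for such a function goes back to \cite{brown1950}. The new ingredient is a dimension-free lower bound on its dissipation (Lemma \ref{lem:key}). We further determine when strong contractivity yields exponential convergence (Theorem \ref{thm:strong}). Finally, we answer both questions of \cite{source}: the first for their own dynamics (Theorem \ref{thm:feas}), and the second by a change of the prices that leaves the players' protocols untouched (Theorem \ref{thm:safe}).

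Section \ref{sec:model} sets up the model, and Section \ref{sec:analysis} analyzes it. Section \ref{sec:safe} treats constraints that must hold at all times. Section \ref{sec:example} works out an example, and Section \ref{sec:conclusion} lists some remaining questions.

\section{Constrained population games and primal-dual evolutionary dynamics}
\label{sec:model}
We adopt the model of \cite{source}. A \textit{primal} population of mass $m_\cP>0$ chooses among the strategies $\cS=\{1,\dots,n\}$. A \textit{dual} population of mass $m_\cD>0$ chooses among $\cC_e=\{0\}\cup\cC$, where $\cC=\{1,\dots,q\}$ indexes the constraints. Their states lie in
\[
\Delta_\cP=\Big\{\x\in\mathbb{R}^n_{\geq0}:\sum_{i\in\cS}x_i=m_\cP\Big\},\qquad
\Delta_\cD=\Big\{\bmu\in\mathbb{R}^{q+1}_{\geq0}:\sum_{k\in\cC_e}\mu_k=m_\cD\Big\}.
\]
We write $m=m_\cP+m_\cD$, $\cZ=\Delta_\cP\times\Delta_\cD$, and $\z=(\x,\bmu)$. The primal game is a map $\f:\Delta_\cP\to\mathbb{R}^n$, and the feasible region is $\cX=\{\x\in\Delta_\cP: g_k(\x)\leq0,\ \forall k\in\cC\}$. We set $g_0=0$ and $\g=[g_k]_{k\in\cC_e}$.

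\begin{assum}\label{as:f}
The game $\f$ is Lipschitz continuous and contractive. That is, for some $\sigma\geq0$, we have $(\x-\y)^\top(\f(\x)-\f(\y))\leq-\sigma\|\x-\y\|^2$ for all $\x,\y\in\Delta_\cP$.
\end{assum}

\begin{assum}\label{as:g}
Each $g_k$ is convex and differentiable, and $\nabla g_k$ is Lipschitz continuous on $\Delta_\cP$.
\end{assum}

\begin{assum}\label{as:slater}
There is $\tilde\x\in\Delta_\cP$ with $\tilde s:=\min_{k\in\cC}(-g_k(\tilde\x))>0$.
\end{assum}

These conditions are implied by those of \cite{source}, where $\f=\nabla p$ for a concave $p$, and where $p$ and the $g_k$ are of class $C^2$. We measure the quality of a primal state by its \textit{equilibrium error} and its \textit{constraint violation},
\[
e(\x)=\max_{\y\in\cX}\,(\y-\x)^\top\f(\x),\qquad v(\x)=\max_{k\in\cC_e}g_k(\x)\geq0.
\]
The target is the set $\cX^*=\{\x\in\cX:e(\x)=0\}$ of variational equilibria. If $\f=\nabla p$, then $\cX^*$ is the set of maximizers of $p$ on $\cX$, and concavity gives $p^*-p(\x)\leq e(\x)$, where $p^*=\max_\cX p$.

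The payoffs of the two populations form the vector
\[
\F(\z)=\big(\f^\mu(\x,\bmu),\,\g(\x)\big),\qquad \f^\mu(\x,\bmu)=\f(\x)-\sum_{k\in\cC}\mu_k\nabla g_k(\x).
\]
To treat both populations at once, we index the entries of $\z$ and $\F$ by the disjoint union of $\cS$ and $\cC_e$, and we write $j\sim i$ if $i$ and $j$ belong to the same population. Each index $j$ has a \textit{protocol}, which is a continuous function $\rho_j:\mathbb{R}\to\mathbb{R}_{\geq0}$ with $\rho_j(a)>0$ if and only if $a>0$. Given a payoff vector $\bpi$, the impartial pairwise comparison dynamics are
\begin{equation}\label{eq:dyn}
\dot z_i=\sum_{j\sim i}\big(z_j\rho_i(\pi_i-\pi_j)-z_i\rho_j(\pi_j-\pi_i)\big).
\end{equation}
The \textit{primal-dual system} is (\ref{eq:dyn}) with $\bpi=\F(\z)$. The Smith protocol is $\rho_j(a)=[a]_+=\max(a,0)$.

Let $R_j(a)=\int_0^a\rho_j(s)\,ds$. Our sharpest results concern protocols for which a larger gain never makes a switch less likely.

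\begin{assum}\label{as:mono}
Every $\rho_j$ is nondecreasing.
\end{assum}

Under this assumption, we put $\rho=\min_j\rho_j$ and $R(a)=\int_0^a\rho(s)\,ds$. The function $R$ is a convex increasing bijection of $\mathbb{R}_{\geq0}$. We also fix $\gamma\geq1$ such that
\begin{equation}\label{eq:gamma}
a\rho_j(a)\geq\gamma R_j(a),\qquad\forall a\geq0,\ \forall j.
\end{equation}
The value $\gamma=1$ is always admissible, and $\gamma=2$ is admissible for the Smith protocol. Taking a minimizing $j$ in (\ref{eq:gamma}) shows that $a\rho(a)\geq\gamma R(a)$ as well.

Finally, the \textit{regret} of strategy $i$ and the \textit{gap} are
\[
r_i=\max_{j\sim i}\pi_j-\pi_i,\qquad G=\sum_iz_ir_i=\max_{\mathbf{w}\in\cZ}\,(\mathbf{w}-\z)^\top\bpi.
\]
We write $r_i(\z)$ and $G(\z)$ when $\bpi=\F(\z)$, and $\hat\imath$ for a strategy of maximal payoff in the population of $i$. A subscript $\cP$ or $\cD$ restricts a sum over strategies to one population, so that $G=G_\cP+G_\cD$.

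\section{Analysis of the primal-dual system}
\label{sec:analysis}
We first relate the gap to the errors $e$ and $v$. We then bound the gap, show that the bound is tight, and study the strongly contractive case.

\subsection{Invariance analysis}
The right-hand side of (\ref{eq:dyn}) sums to zero over each population and is nonnegative where $z_i=0$. Hence, the primal-dual system is given by a continuous vector field with values in the tangent cones of the compact convex set $\cZ$. By Nagumo's theorem \cite[Chapter 4]{aubin1984}, every point of $\cZ$ is the initial state of a $C^1$ solution $\z:\mathbb{R}_{\geq0}\to\cZ$. Such a solution is unique if the protocols are locally Lipschitz, as in \cite{source}. We do not need uniqueness, since our results hold for every solution in $\cZ$.

\subsection{Equilibria set analysis}
Let $\cE=\{\z\in\cZ:G(\z)=0\}$. The following facts are standard.

\begin{lem}\label{lem:basic}
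Let Assumptions \ref{as:f} and \ref{as:g} hold. Then, $\cE$ is nonempty and compact, and it is the set of rest points of the primal-dual system. Moreover, $\F$ is Lipschitz continuous on $\cZ$, and
\begin{equation}\label{eq:contr}
(\z-\z')^\top(\F(\z)-\F(\z'))\leq-\sigma\|\x-\x'\|^2,\qquad\forall\z,\z'\in\cZ.
\end{equation}
\end{lem}

\begin{proof}
Lipschitz continuity is immediate from the assumptions. A variational inequality with a continuous map on a nonempty compact convex set has a nonempty compact solution set \cite[Corollary 2.2.5]{facchinei2003}, and $\cE$ is such a solution set. If $G=0$, then every term of (\ref{eq:dyn}) vanishes. If $z_ir_i>0$ for some $i$, then the strategy $\hat\imath$, which has no outflow, satisfies
\begin{equation}\label{eq:inflow}
\dot z_{\hat\imath}=\sum_{l\sim i}z_l\,\rho_{\hat\imath}(r_l)>0.
\end{equation}
Finally, let $B_k(\x',\x)=g_k(\x')-g_k(\x)-\nabla g_k(\x)^\top(\x'-\x)\geq0$. The left-hand side of (\ref{eq:contr}) equals
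\[
(\x-\x')^\top(\f(\x)-\f(\x'))-\sum_{k\in\cC}\big(\mu_kB_k(\x',\x)+\mu_k'B_k(\x,\x')\big).\qedhere
\]
\end{proof}

Suppose that Assumption \ref{as:slater} also holds. Then, $\cX^*$ is nonempty by the same existence result. By the Karush--Kuhn--Tucker (KKT) theorem, a point $\x^*\in\cX$ lies in $\cX^*$ if and only if there is $\blam\in\mathbb{R}^q_{\geq0}$ with
\begin{equation}\label{eq:kkt}
\lambda_kg_k(\x^*)=0\ \ \forall k\in\cC,\qquad (\y-\x^*)^\top\Big(\f(\x^*)-\sum_{k\in\cC}\lambda_k\nabla g_k(\x^*)\Big)\leq0\ \ \forall\y\in\Delta_\cP.
\end{equation}
Let $\Lambda$ be the infimum of $\sum_k\lambda_k$ over all such KKT pairs $(\x^*,\blam)$.

\begin{thm}\label{thm:feas}
Let Assumptions \ref{as:f}, \ref{as:g}, and \ref{as:slater} hold. Then, $\Lambda\leq e(\tilde\x)/\tilde s$.
\begin{enumerate}
\item[(i)] If $m_\cD>\Lambda$, then every $\z\in\cZ$ satisfies $e(\x)\leq G(\z)$ and $v(\x)\leq G(\z)/(m_\cD-\Lambda)$. In particular, $\x\in\cX^*$ for all $\z\in\cE$.
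\item[(ii)] If $m_\cD<\Lambda$, then $\x\notin\cX$ for all $\z\in\cE$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $\y=\tilde\x$ in (\ref{eq:kkt}). By the convexity of the $g_k$ and the contractivity of $\f$,
\begin{equation}\label{eq:mult}
\tilde s\sum_{k}\lambda_k\leq(\x^*-\tilde\x)^\top\f(\x^*)\leq(\x^*-\tilde\x)^\top\f(\tilde\x)\leq e(\tilde\x).
\end{equation}
Thus, the KKT pairs form a compact set, and $\Lambda$ is attained at some pair $(\x^*,\blam^*)$.

(i) Note that $G_\cD=m_\cD v(\x)-\bmu^\top\g(\x)$. For $\y\in\cX$, convexity gives
\begin{equation}\label{eq:ebound}
(\y-\x)^\top\f(\x)\leq G_\cP+\sum_{k\in\cC}\mu_k\big(g_k(\y)-g_k(\x)\big)\leq G_\cP-\bmu^\top\g(\x),
\end{equation}
so $e(\x)\leq G(\z)$. Now, put $\bmu^*=(m_\cD-\Lambda,\blam^*)$. By (\ref{eq:kkt}), $\z^*=(\x^*,\bmu^*)\in\cE$. Hence, (\ref{eq:contr}) yields $(\z^*-\z)^\top\F(\z)\geq(\z^*-\z)^\top\F(\z^*)\geq0$. Since $G_\cP\geq(\x^*-\x)^\top\f^\mu(\x,\bmu)$, we obtain
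\[
G(\z)\geq(\z^*-\z)^\top\F(\z)+m_\cD v(\x)-\bmu^{*\top}\g(\x)\geq(m_\cD-\Lambda)v(\x).
\]

(ii) If $\z\in\cE$ and $\x\in\cX$, then $G_\cP=G_\cD=0$ says that $(\x,(\mu_1,\dots,\mu_q))$ is a KKT pair. Therefore, $\Lambda\leq m_\cD$.
\end{proof}

\begin{rem}
The multiplier bound (\ref{eq:mult}) adapts the Slater argument of \cite[Theorem 3.2]{source}. If $\f=\nabla p$, its first inequality gives $\Lambda\leq(p^*-p(\tilde\x))/\tilde s$, which is the bound used there. That theorem allows $m_\cD$ to equal this bound, but the inequality must be strict. For instance, let $n=2$, $m_\cP=1$, $p(\x)=x_1$, $g_1(\x)=2x_1-1$, and $\tilde\x=(1/4,3/4)$. The bound equals $1/2$, and for $m_\cD=1/2$ the point $\x=(1,0)$, $\bmu=(0,1/2)$ is an infeasible equilibrium.
\end{rem}

\subsection{Lyapunov stability and convergence rate analysis}
For a state $\z$ and an arbitrary payoff vector $\bpi$, define
\[
\Psi_i=\sum_{j\sim i}R_j(\pi_j-\pi_i),\qquad V=\sum_iz_i\Psi_i,\qquad D=\sum_iz_i\sum_{j\sim i}\rho_j(\pi_j-\pi_i)(\Psi_i-\Psi_j).
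\]
If $\pi_j>\pi_i$, then $\Psi_j\leq\Psi_i$, so every term of $D$ is nonnegative. Keeping only $j=\hat\imath$, for which $\Psi_{\hat\imath}=0$, gives
\begin{equation}\label{eq:crude}
D\geq\sum_iz_i\,\rho_{\hat\imath}(r_i)\,\Psi_i.
\end{equation}
The next lemma is the passivity identity of \cite{hofbauer2009}, \cite{fox2013}.

\begin{lem}\label{lem:energy}
Let $\z(t)$ solve (\ref{eq:dyn}) with a locally Lipschitz payoff $\bpi(t)$. Then, $V$ is locally Lipschitz in $t$, and $\dot V=-D+\dot\z^\top\dot\bpi$ almost everywhere. If $\bpi=\F(\z)$ and Assumptions \ref{as:f} and \ref{as:g} hold, then
\begin{equation}\label{eq:decay}
\dot V\leq-D-\sigma\|\dot\x\|^2\quad\text{almost everywhere.}
\end{equation}
\end{lem}

\begin{proof}
The function $V$ is $C^1$ in $(\z,\bpi)$. We have $\partial V/\partial z_i=\Psi_i$, and $\partial V/\partial\pi_i$ is the right-hand side of (\ref{eq:dyn}). Exchanging the indices in the inflow terms gives $\sum_i\Psi_i\dot z_i=-D$, which proves the identity. For (\ref{eq:decay}), apply (\ref{eq:contr}) to $\z(t+h)$ and $\z(t)$, divide by $h^2$, and let $h\to0$ at a time where $\bpi$ is differentiable.
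\end{proof}

Comparing (\ref{eq:crude}) with $V$ would cost a factor that grows with the number of strategies. The following inequality avoids this loss by using all the switches.

\begin{lem}\label{lem:key}
Let Assumption \ref{as:mono} hold. Then, for every $\z\in\cZ$ and every $\bpi$,
\[
DG\geq\gamma V^2,\qquad V\geq mR(G/m).
\]
The same inequalities hold for $D_\cP$, $G_\cP$, and $V_\cP$, with $m_\cP$ in place of $m$.
\end{lem}

\begin{proof}
Fix $i$ with $r_i>0$. Put $a_j=\pi_j-\pi_i$ and $J=\{j\sim i:a_j>0\}$. For $j,k\in J$, we claim that
\begin{equation}\label{eq:pair}
R_k(a_k)-R_k(a_k-a_j)\geq\frac{a_j}{r_i}R_k(a_k).
\end{equation}
If $a_j\geq a_k$, the left-hand side is $R_k(a_k)$, and $a_j\leq r_i$. If $a_j<a_k$, the convexity of $R_k$ and $R_k(0)=0$ give $R_k(a_k-a_j)\leq(1-a_j/a_k)R_k(a_k)$, and $a_k\leq r_i$. This proves (\ref{eq:pair}).

Strategies outside $J$ contribute to neither $\Psi_i$ nor $\Psi_j$. Hence, summing (\ref{eq:pair}) over $k\in J$ gives $\Psi_i-\Psi_j\geq a_j\Psi_i/r_i$. By (\ref{eq:gamma}),
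\[
\sum_{j\in J}\rho_j(a_j)(\Psi_i-\Psi_j)\geq\frac{\Psi_i}{r_i}\sum_{j\in J}a_j\rho_j(a_j)\geq\gamma\frac{\Psi_i^2}{r_i}.
\]
Since $\Psi_i=0$ when $r_i=0$, the Cauchy--Schwarz inequality yields
\[
DG\geq\gamma\Big(\sum_{i:r_i>0}z_i\frac{\Psi_i^2}{r_i}\Big)\Big(\sum_{i:r_i>0}z_ir_i\Big)\geq\gamma V^2.
\]
The second inequality follows from $\Psi_i\geq R_{\hat\imath}(r_i)\geq R(r_i)$ and Jensen's inequality. Both arguments also apply to a single population.
\end{proof}

For $0<\eps\leq A$, define the \textit{settling time}
\begin{equation}\label{eq:T}
T_A(\eps)=\frac1\gamma\left(\frac{\eps}{R(\eps)}+\int_\eps^A\frac{ds}{R(s)}\right).
\end{equation}

\begin{lem}\label{lem:ode}
Let $V,G:\mathbb{R}_{\geq0}\to\mathbb{R}_{\geq0}$, with $V$ locally Lipschitz and nonincreasing. Suppose that $G\leq mA$, that $V\geq mR(G/m)$, and that $G\dot V\leq-\gamma V^2$ almost everywhere. Then, $G(t)\leq m\eps$ for all $t\geq T_A(\eps)$.
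\end{lem}

\begin{proof}
Put $w=V/m$ and $M(w)=\min\{A,R^{-1}(w)\}$, so that $G/m\leq M(w)$. Suppose that $G(t)>m\eps$. Then, $w>R(\eps)$ on $[0,t]$, and $\gamma\leq-\dot wM(w)/w^2$ almost everywhere on this interval. Therefore,
\[
\gamma t\leq\int_{w(t)}^{w(0)}\frac{M(w)}{w^2}\,dw<\int_{R(\eps)}^\infty\frac{M(w)}{w^2}\,dw=\int_0^A\frac{ds}{\max\{R(\eps),R(s)\}}=\gamma T_A(\eps).
\]
The first equality follows from $M(w)=\int_0^A\mathbf{1}_{\{R(s)<w\}}\,ds$ and Tonelli's theorem.
\end{proof}

We can now state the main result. Its second part covers protocols that are not monotone, and hence all the protocols of \cite{source}.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:f} and \ref{as:g} hold. Then, $\cE$ is globally asymptotically stable in $\cZ$. Moreover, let $A>0$ be any finite upper bound for the regrets $r_i(\z)$ on $\cZ$, and let $0<\eps\leq A$. Every solution of the primal-dual system has the following properties.
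\begin{enumerate}
\item[(i)] Under Assumption \ref{as:mono}, $G(\z(t))\leq m\eps$ for all $t\geq T_A(\eps)$.
\item[(ii)] For arbitrary protocols, put
\[
\underline\rho(s)=\min_j\min_{s\leq a\leq A}\rho_j(a),\qquad\underline R(s)=\int_0^s\underline\rho(a)\,da,\qquad\overline R(s)=\sum_jR_j(s),
\]
and choose $\delta\in(0,\eps)$ with $2\overline R(\delta)\leq\underline R(\eps)$. Then, $G(\z(t))\leq m\eps$ for all
$t\geq\underline\rho(\delta)^{-1}\log\big(2\overline R(A)/\underline R(\eps)\big)$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By (\ref{eq:decay}) and Lemma \ref{lem:key}, $V$ is nonincreasing and $G\dot V\leq-DG\leq-\gamma V^2$. Also, $G\leq mA$. Hence, Lemma \ref{lem:ode} applies.

(ii) We have $\underline R(r_i)\leq\Psi_i\leq\overline R(r_i)$. Keeping in (\ref{eq:crude}) only the strategies with $r_i\geq\delta$, we obtain $\dot V\leq-\underline\rho(\delta)\big(V-m\overline R(\delta)\big)$. Therefore,
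\[
V(t)\leq m\overline R(\delta)+m\overline R(A)\exp(-\underline\rho(\delta)t),
\]
which is at most $m\underline R(\eps)$ at the stated times. Since $\underline R$ is convex and strictly increasing on $[0,A]$, Jensen's inequality gives $V\geq m\underline R(G/m)$, and so $G\leq m\eps$.

By (ii) and compactness, all solutions approach $\cE$. Furthermore, $V$ is continuous on $\cZ$, vanishes exactly on $\cE$, and does not increase along solutions. Thus, $\cE$ is Lyapunov stable.
\end{proof}

\begin{cor}\label{cor:smith}
Let Assumptions \ref{as:f} and \ref{as:g} hold, and let $\rho_j(a)=[a]_+^\theta$ for all $j$, where $\theta>0$. Then, $G(\z(t))\leq m\big((1+1/\theta)/t\big)^{1/\theta}$ for all $t>0$. In particular, for the Smith protocol,
\[
G(\z(t))\leq\frac{2m}{t}.
\]
If, in addition, Assumption \ref{as:slater} holds and $m_\cD>\Lambda$, then the Smith protocol satisfies
\[
e(\x(t))\leq\frac{2m}{t},\qquad v(\x(t))\leq\frac{2m}{(m_\cD-\Lambda)\,t}.
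\]
\end{cor}

\begin{proof}
Here, $\gamma=\theta+1$ and $R(s)=s^{\theta+1}/(\theta+1)$, so $T_A(\eps)\leq(1+1/\theta)\eps^{-\theta}$ for every $A\geq\eps$. Apply Theorems \ref{thm:main} and \ref{thm:feas}.
\end{proof}

\begin{rem}
The proof of Theorem \ref{thm:main} uses only (\ref{eq:contr}), the Lipschitz continuity of $\F$, and the partition of the strategies into populations. Hence, it applies to any Lipschitz contractive game with any number of populations and total mass $m$, including the unconstrained setting of \cite{smith1984} and \cite{hofbauer2009}. It also covers weighted-contractive games \cite{arcak2021}, in which $W\f$ is contractive for a positive diagonal matrix $W$ that is constant on each primal population. Indeed, dividing the price term of strategy $i$ by $W_{ii}$ gives the primal-dual system of $W\f$ with primal protocols $a\mapsto\rho_j(a/W_{jj})$. Theorem \ref{thm:feas} applies to that system with the same proof.
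\end{rem}

\subsection{Tightness analysis}
We now show that (\ref{eq:T}) has the correct order for each protocol separately, already for a linear program. Fix $A>0$, and let
\begin{equation}\label{eq:lp}
n=2,\quad q=1,\quad m_\cP=m_\cD=1,\quad p(\x)=Ax_1,\quad g_1(\x)=A(2x_1-1),
\end{equation}
with $\f=\nabla p$. All regrets are at most $A$, and $\Lambda=1/2<m_\cD$.

\begin{thm}\label{thm:lower}
Let all protocols equal one nondecreasing protocol $\rho$, and let $\omega$ solve $\dot\omega=-R(\omega)$ with $\omega(0)=A/4$. Consider (\ref{eq:lp}) with $\x(0)=(1/2,1/2)$ and $(\mu_0(0),\mu_1(0))=(5/8,3/8)$. Then, every solution satisfies
\[
G(\z(t))\geq\omega(t)/4\quad\text{for all }t\geq0,\qquad v(\x(t))\geq\omega(t)/2\quad\text{for some arbitrarily large }t.
\]
Moreover, if $0<\eps\leq A/128$, then $G(\z(t))>m\eps$ for all $t<T_A(16\eps)/4$.
\end{thm}

\begin{proof}
The payoff differences in the two populations are $a=f_1^\mu-f_2^\mu=A(1-2\mu_1)$ and $b=g_1=A(2x_1-1)$. Let $w_\cP=x_2$ if $a\geq0$, and $w_\cP=x_1$ otherwise. Let $w_\cD=\mu_0$ if $b\geq0$, and $w_\cD=\mu_1$ otherwise. Then,
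\begin{gather*}
\dot x_1=w_\cP\operatorname{sgn}(a)\rho(|a|),\qquad\dot\mu_1=w_\cD\operatorname{sgn}(b)\rho(|b|),\\
V=w_\cP R(|a|)+w_\cD R(|b|),\qquad G=w_\cP|a|+w_\cD|b|.
\end{gather*}
Since $\dot\z^\top\dot\bpi=\dot x_1\dot a+\dot\mu_1\dot b=0$, Lemma \ref{lem:energy} gives
\begin{equation}\label{eq:exact}
\dot V=-w_\cP\rho(|a|)R(|a|)-w_\cD\rho(|b|)R(|b|).
\end{equation}

Put $u=R^{-1}(4V)$, which is nonincreasing. We have $R(u(0))=2R(A/4)$. Also, $R(2s)-R(s)\geq s\rho(s)>R(s)$ for $s>0$, because $\rho$ is continuous and nondecreasing with $\rho(0)=0$. Hence, $A/4<u(0)<A/2$. As long as $|a|,|b|\leq A/2$, we have $w_\cP,w_\cD\geq1/4$, and so
\[
\max\{|a|,|b|\}\leq u\leq u(0)<A/2.
\]
By continuity, these inequalities hold for all $t$. Thus, (\ref{eq:exact}) yields $\dot V\geq-\rho(u)V$, and $V$ stays positive. Since $\rho(u)\dot u=4\dot V$, it follows that $\dot u\geq-R(u)$, whence $u\geq\omega$. A convex function vanishing at zero is superadditive and satisfies $cR(s)\leq R(cs)$ for $c\geq1$. Therefore,
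\[
R(u)=4V\leq R(4w_\cP|a|)+R(4w_\cD|b|)\leq R(4G),
\]
which proves $G\geq\omega/4$.

Next, let $\vartheta$ be a continuous polar angle of $(a,b)\neq(0,0)$. We have
\[
a\dot b-b\dot a=2A\big(w_\cP|a|\rho(|a|)+w_\cD|b|\rho(|b|)\big)\geq2AV,
\]
and $a^2+b^2\leq2u^2$. Hence,
\[
\dot\vartheta\geq\frac{AR(u)}{4u^2}\geq\frac A4\,\frac{d}{dt}\frac1u.
\]
By Theorem \ref{thm:main}, $u\to0$, and so $\vartheta\to\infty$. Thus, there are arbitrarily large times with $a=0$ and $b>0$. At such times, $w_\cD=1/2$ and $R(u)=2R(b)\leq R(2b)$, so $v=b\geq\omega/2$.

Finally, let $I(s_1,s_2)=\int_{s_1}^{s_2}ds/R(s)$. If $G(\z(t))\leq m\eps=2\eps$, then $\omega(t)\leq8\eps$, and so $t\geq I(8\eps,A/4)$. From $R(4s)\geq4R(s)$ and $8\eps\leq A/16$, we get $I(A/4,A)\leq I(A/16,A/4)\leq I(8\eps,A/4)$. Consequently,
\[
T_A(16\eps)\leq2I(8\eps,16\eps)+I(16\eps,A)\leq2I(8\eps,A)\leq4I(8\eps,A/4)\leq4t.\qedhere
\]
\end{proof}

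\begin{rem}
For the Smith protocol, $\omega(t)=2/(t+8/A)$, so the order $1/t$ in Corollary \ref{cor:smith} is exact for both the gap and the constraint violation. No locally Lipschitz nondecreasing protocol has a better order, since then $R(s)=O(s^2)$. Furthermore, no continuous nondecreasing protocol converges exponentially on (\ref{eq:lp}), since $-\dot\omega/\omega\leq\rho(\omega)\to0$.
\end{rem}

\subsection{Analysis of strongly contractive games}
When $\sigma>0$, all points of $\cE$ share the same primal state, by (\ref{eq:contr}). We consider the case where the dual state is unique as well. An equilibrium $\z^*$ is \textit{strictly complementary} if $z_i^*=0$ implies $r_i(\z^*)>0$. Since the term with $\sigma$ in (\ref{eq:decay}) damps only the primal population, we add a cross term to $V$, as is done for primal-dual gradient flows in \cite{qu2019}.

\begin{thm}\label{thm:strong}
Let Assumptions \ref{as:f} and \ref{as:g} hold with $\sigma>0$, and suppose that $\cE=\{\z^*\}$. Let $A$ bound the regrets on $\cZ$, and let $\kappa_1a\leq\rho_j(a)\leq\kappa_2a$ for all $j$ and all $a\in[0,A]$, where $\kappa_1,\kappa_2>0$. Then, $d(t)=\|\z(t)-\z^*\|$ is $O(1/t)$ along every solution. Moreover:
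\begin{enumerate}
\item[(i)] If $\z^*$ is strictly complementary, then $d(t)$ decays exponentially.
\item[(ii)] Otherwise, $\limsup_{t\to\infty}t\,d(t)>0$ whenever all entries of $\z(0)$ are positive.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem \ref{thm:main}, $\z(t)\to\z^*$ and $V\to0$. For the upper bounds, we may assume that $V>0$ at all times, since otherwise the solution stays at $\z^*$ from some time on. We write $\lesssim$ for an inequality that holds for all large $t$ up to a constant independent of $t$. Put $\beta=0$ if $\z^*$ is strictly complementary, and $\beta=1/3$ otherwise.

The bounds on the protocols give $r_i^2\lesssim\Psi_i\lesssim r_i^2$. Hence, $G\lesssim\sqrt V$, and $D\gtrsim\sum_iz_ir_i^3$ by (\ref{eq:crude}). Let $\xi$ be the total mass on the strategies with $r_i(\z^*)>0$. Their regrets are eventually bounded away from zero, so $\xi\lesssim V$ and $\xi\lesssim D$. Likewise, $r_i\lesssim\sqrt V$ whenever $z_i^*>0$.

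(Error bound) We claim that
\begin{equation}\label{eq:eb}
d^2\lesssim V^{1-\beta}.
\end{equation}
The map $\bmu\mapsto G(\x^*,\bmu)$ is a maximum of finitely many affine functions, and on $\Delta_\cD$ it vanishes only at $\bmu^*$. By Hoffman's theorem \cite{hoffman1952}, the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. Since $G$ is Lipschitz continuous, this gives
\[
\|\bmu-\bmu^*\|\lesssim G(\x^*,\bmu)\lesssim\sqrt V+\|\x-\x^*\|.
\]
On the other hand, (\ref{eq:contr}) and $(\z^*-\z)^\top\F(\z^*)\geq0$ give
\[
\sigma\|\x-\x^*\|^2\leq(\z^*-\z)^\top\F(\z)=\sum_i(z_i-z_i^*)r_i\leq\sum_i[z_i-z_i^*]_+r_i.
\]
As $[z_i-z_i^*]_+\leq\min\{d,z_i\}$, the last sum is $\lesssim\sqrt{dV}$. Thus, $d^2\lesssim V+\sqrt{dV}$, and $d\lesssim V^{1/3}$. Under strict complementarity, each $i$ has $r_i(\z^*)>0$ or $z_i^*>0$, so the sum is $\lesssim\xi+d\sqrt V$. Then, $d^2\lesssim V+d\sqrt V$, and $d^2\lesssim V$. This proves (\ref{eq:eb}).

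(Primal dissipation) The identity in (\ref{eq:inflow}) gives $\|\dot\x\|\geq\kappa_1G_\cP$. Also, $DG_\cP\gtrsim V_\cP^2$ by the Cauchy--Schwarz inequality. Therefore,
\[
V_\cP^{4/3}\lesssim D^{2/3}(G_\cP^2)^{1/3}\lesssim D+\|\dot\x\|^2.
\]
Under strict complementarity, we have the stronger bound
\[
V_\cP\lesssim\xi+\sum_{i\in\cS:\,x_i^*>0}r_i^2\lesssim D+G_\cP^2\lesssim D+\|\dot\x\|^2.
\]
In both cases, (\ref{eq:decay}) yields $-\dot V\gtrsim V_\cP^{1+\beta}+\|\dot\x\|^2$ almost everywhere.

(Cross term) Let
\[
H=(\bmu-\bmu^*)^\top\g(\x)=(\bmu-\bmu^*)^\top(\g(\x)-\g(\x^*))-\sum_{k\in\cC_e}\mu_kr_k(\z^*).
\]
Then, $|H|\lesssim d^2+\xi\lesssim V^{1-\beta}$. Moreover,
\[
\dot\bmu^\top\g=\sum_{k,l\in\cC_e}\mu_k\,\rho_l(g_l-g_k)\,(g_l-g_k)\gtrsim V_\cD,
\]
and the remaining part of $\dot H$ is $\lesssim d\|\dot\x\|$ in absolute value. Hence, there are $c,K>0$ such that, for almost all large $t$,
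\[
\dot V\leq-c\big(V_\cP^{1+\beta}+\|\dot\x\|^2\big),\qquad V^\beta\dot H\geq cV_\cD^{1+\beta}-KV^{(1+\beta)/2}\|\dot\x\|.
\]
Put $U=V-\delta V^\beta H$, with $\delta\in(0,1/2]$ so small that $\delta V^{\beta-1}|H|\leq1/2$ for large $t$. Then, $V/2\leq U\leq2V$, and
\begin{align*}
\dot U&=(1-\delta\beta V^{\beta-1}H)\dot V-\delta V^\beta\dot H\\
&\leq-\delta c\big(V_\cP^{1+\beta}+V_\cD^{1+\beta}\big)-\frac c2\|\dot\x\|^2+\delta KV^{(1+\beta)/2}\|\dot\x\|
\leq-\Big(\frac{\delta c}{2}-\frac{\delta^2K^2}{2c}\Big)V^{1+\beta}.
\end{align*}
For small $\delta$, we conclude that $-\dot U\gtrsim U^{1+\beta}$. Thus, $V$ decays exponentially if $\beta=0$, and $V=O(t^{-3})$ if $\beta=1/3$. By (\ref{eq:eb}), this proves (i) and $d=O(1/t)$.

(Lower bound) Suppose that $z_i^*=r_i(\z^*)=0$ for some $i$. Since $r_i$ is Lipschitz continuous, (\ref{eq:dyn}) gives $\dot z_i\geq-K'd\,z_i$ for all $t$ and some $K'>0$. In particular, $z_i$ stays positive. If $t\,d(t)\to0$, then $z_i\gtrsim t^{-1/2}$, which contradicts $z_i\leq d=O(1/t)$. This proves (ii).
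\end{proof}

\section{Dynamic satisfaction of the constraints}
\label{sec:safe}
By Theorem \ref{thm:lower}, the primal-dual system may violate a constraint at arbitrarily large times, even from a feasible initial state. We now remove this defect by changing only the prices. The new prices come from the logarithmic barrier of interior point methods \cite{fiacco1968}. The key is to decrease the barrier weight at a speed that Lemma \ref{lem:key} can absorb.

Let $s_k=-g_k(\x)$. The primal population follows (\ref{eq:dyn}) with the payoffs
\begin{equation}\label{eq:safe}
\bpi=\f(\x)-\sum_{k\in\cC}\lambda_k\nabla g_k(\x),\qquad\lambda_k=\frac{m_\cD\,\eta}{q\,s_k},\qquad\dot\eta=-2R(\eta).
\end{equation}
Here, $\rho$, $R$, and $\gamma$ refer to the primal protocols, and $m_\cD>0$ is a free parameter. For the Smith protocol, the last equation is $\dot\eta=-\eta^2$. Define
\[
\widehat V=V_\cP+m_\cD R(\eta),\qquad\widehat G=G_\cP+m_\cD\eta.
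\]

\begin{thm}\label{thm:safe}
Let Assumptions \ref{as:f}, \ref{as:g}, \ref{as:slater}, and \ref{as:mono} hold. Let $\x(0)=\tilde\x$, $\eta(0)>0$, and $A\geq R^{-1}(\widehat V(0)/m)$. Then, every maximal solution of (\ref{eq:dyn}) and (\ref{eq:safe}) is defined for all $t\geq0$ and has the following properties.
\begin{enumerate}
\item[(i)] At all times, $g_k(\x(t))<0$ for all $k\in\cC$, and $\sum_k\lambda_k(t)\leq(mA+e(\tilde\x))/\tilde s$. In particular, the payoffs and the switching rates are bounded.
\item[(ii)] For $0<\eps\leq A$, we have $0\leq e(\x(t))\leq m\eps$ for all $t\geq T_A(\eps)$. Hence, $\x(t)$ approaches $\cX^*$. For the Smith protocol, $e(\x(t))\leq2m/t$ for all $t>0$.
\end{enumerate}
\end{thm}

\begin{proof}
Since $0\geq\dot\eta\geq-2\rho(\eta(0))\eta$, the weight $\eta$ is defined and positive for all $t$. Nagumo's theorem gives a local solution in the region $\{\x\in\Delta_\cP:s_k>0,\ \forall k\in\cC\}$. Let $[0,\bar t)$ be its maximal interval of existence in that region, on which $\bpi$ is locally Lipschitz.

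The maps $\f$ and $-\nabla g_k$ are contractive, and $\dot s_k=-\nabla g_k(\x)^\top\dot\x$. Hence, almost everywhere,
\[
\dot\x^\top\dot\bpi\leq\sum_{k\in\cC}\dot\lambda_k\dot s_k=\frac{m_\cD}{q}\sum_{k\in\cC}\Big(\dot\eta\frac{\dot s_k}{s_k}-\eta\frac{\dot s_k^2}{s_k^2}\Big)\leq\frac{m_\cD\dot\eta^2}{4\eta}=\frac{m_\cD R(\eta)^2}{\eta}.
\]
Moreover, $\frac{d}{dt}R(\eta)=-2\rho(\eta)R(\eta)\leq-2\gamma R(\eta)^2/\eta$, and $2\gamma-1\geq\gamma$. Applying Lemma \ref{lem:energy} to the primal population, we obtain
\[
\frac{d}{dt}\widehat V\leq-D_\cP-\gamma\frac{m_\cD R(\eta)^2}{\eta}.
\]
By the Cauchy--Schwarz inequality, Lemma \ref{lem:key}, and the convexity of $R$,
\begin{equation}\label{eq:hat}
-\widehat G\,\frac{d}{dt}\widehat V\geq\Big(\sqrt{D_\cP G_\cP}+\sqrt\gamma\,m_\cD R(\eta)\Big)^2\geq\gamma\widehat V^2,\qquad\widehat V\geq mR(\widehat G/m).
\end{equation}
In particular, $\widehat V$ is nonincreasing, and $\widehat G\leq mA$ on $[0,\bar t)$.

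Next, note that $\sum_k\lambda_kg_k(\x)=-m_\cD\eta$. By convexity, contractivity, and $\x\in\cX$,
\[
G_\cP\geq(\tilde\x-\x)^\top\bpi\geq(\tilde\x-\x)^\top\f(\tilde\x)+\sum_k\lambda_k\big(g_k(\x)-g_k(\tilde\x)\big)\geq-e(\tilde\x)-m_\cD\eta+\tilde s\sum_k\lambda_k.
\]
This gives the bound on the prices in (i). Thus, each $s_k=m_\cD\eta/(q\lambda_k)$ is at least a fixed positive multiple of $\eta$. If $\bar t$ were finite, the solution would stay in a compact subset of the region and could be continued. Therefore, $\bar t=\infty$, and (i) follows.

Finally, the computation (\ref{eq:ebound}), with $\lambda_k$ in place of $\mu_k$, gives $e(\x)\leq G_\cP+m_\cD\eta=\widehat G$. By (\ref{eq:hat}), Lemma \ref{lem:ode} applies to $\widehat V$ and $\widehat G$, which proves the bound in (ii). Convergence to $\cX^*$ follows because $e$ is continuous on the compact set $\cX$. The Smith bound follows as in Corollary \ref{cor:smith}.
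\end{proof}

\begin{rem}
In contrast with Theorem \ref{thm:feas}, no lower bound on $m_\cD$ is needed, so the multipliers need not be estimated in advance. The cost is that the initial state must be strictly feasible, and that the mechanism must know the function $R$.
\end{rem}

\section{An illustrative example}
\label{sec:example}
Consider the constrained Rock-Paper-Scissors game simulated in \cite[Section 4.2]{source}, with Smith protocols, $m_\cP=1$, $m_\cD=4$, and
\[
\f(\x)=(2x_3-x_2,\ 2x_1-x_3,\ 2x_2-x_1),\qquad g_1(\x)=x_1^2+x_2^2-0.1.
\]
There, the feasibility of the limit is observed numerically. We now prove it and find the rate.

Assumption \ref{as:f} holds with $\sigma=1/2$. For $\tilde\x=(0.2,0,0.8)$, we have $\tilde s=0.06$ and $(\y-\tilde\x)^\top\f(\tilde\x)=1.8y_1-0.2y_2-0.36$. Hence, $e(\tilde\x)\leq1.8\sqrt{0.1}-0.36<0.21$, and $\Lambda<3.5<m_\cD$. By Theorem \ref{thm:feas}, the equilibria are feasible. By Corollary \ref{cor:smith}, every solution satisfies $e(\x(t))\leq10/t$ and $g_1(\x(t))\leq20/t$.

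The convergence is in fact exponential. Let $(\x^*,\bmu^*)\in\cE$. The only unconstrained Nash equilibrium, $(1/3,1/3,1/3)$, is infeasible, so $\mu_1^*>0$ and $g_1(\x^*)=0$. Feasibility gives $x_3^*>0$, so the third strategy has maximal payoff. If $x_1^*=0$, then $x_2^*=\sqrt{0.1}$ and $f_1^\mu-f_3^\mu=2-5\sqrt{0.1}>0$. If $x_2^*=0$, then $x_1^*=\sqrt{0.1}$ and $f_2^\mu-f_3^\mu=4\sqrt{0.1}-1>0$. Both cases are impossible, so $\x^*$ has full support. Since $\x^*$ is unique, the equation $f_1^\mu=f_3^\mu$ determines the multiplier, and $\bmu^*=(4-\Lambda,\Lambda)$ has full support too. Therefore, Theorem \ref{thm:strong}(i) applies.

\section{Concluding remarks}
\label{sec:conclusion}
We have determined, up to absolute constants, the worst-case settling time of primal-dual evolutionary dynamics for every common nondecreasing protocol. The upper bound needs neither a potential nor strict contractivity, and it persists when the prices are modified to keep the state feasible at all times. Some questions remain. We do not know the best constant in the bound $2m/t$, and we do not claim that the bounds are tight for each family of unequal or nonmonotone protocols. Moreover, when $\cE$ is not a singleton, our results give convergence to the set $\cE$ but not to a single point. It would also be useful to know which of these rates survive in discrete time and in finite populations.

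\end{document}
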